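# BORDERS, TOLLS AND TURNPIKES

Claude

*Autonomous unpublished manuscript*

Benjamin's turnpike theorem moves a collection of pieces a distance of order $d$ across $\mathbf Z^m$ at a cost within a constant of a linear programming bound. We determine what becomes of this constant when, under the same rules for movement, the pieces must stay within a fixed distance of $dB$, where $B$ is a compact board with Lipschitz boundary. For $m\ge3$, the worst excess over the linear term has order $d^{1/2}$, and order $d^{1/3}$ for smooth boards. Four pieces moving as in Chinese checkers attain both orders on convex boards. In the plane, the corresponding orders are $\log d$ and $1$. We also find all the nondecreasing growth rates that occur on convex boards. On nonconvex rational polyhedral boards, the excess in the four-piece game can be a transcendental power of $d$ (for $m=11$), and whether it is bounded is undecidable (for $m=14$).

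---

Place four identical pieces on $\mathbf Z^3$, with coordinates $(z_0,z_1,z_2)$. In one move, a piece either *shifts* to an adjacent vacant point or *jumps*, that is, makes one or more hops, each over an adjacent piece to the vacant point just beyond it. Suppose that we must bring the pieces from the origin to $(2d,d,d)$. One formation, called a *serpent*, advances by $(1,1,0)$ every two moves, and another advances by $(1,0,1)$. Using each of them $d$ times, we arrive in $4d+O(1)$ moves, which is optimal.

Now confine the pieces to the trough $z_0\le 2\min(z_1,z_2)$. The straight route runs along the bottom of the trough, but both serpents head into its walls. We can spend about $N$ moves climbing to a place where the trough has width $N$, and then change serpents about $d/N$ times. The best choice of $N$ adds about $\sqrt d$ moves. We shall see that this cannot be improved, and that any trajectory made of boundedly many repeated patterns wastes a constant fraction of its moves.

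This example marks a limit of the theory of Benjamin (1990). He proved that, under general rules for movement on an unbounded lattice, repeating at most $m$ patterns is optimal to within a constant, and he asked how borders and obstacles could be accommodated. We call the excess over the linear term the *toll*. Theorems 1–3 establish the following worst-case orders.

| Border | $m=2$ | $m\ge3$ |
|---|---|---|
| Lipschitz | $\log d$ | $d^{1/2}$ |
| $C^{1,\alpha}$, $0<\alpha\le1$ | $1$ | $d^{1/(2+\alpha)}$ |
| $C^\infty$ | $1$ | $d^{1/3}$ |

The upper bounds hold for all rules satisfying the assumptions of Benjamin's Theorem 2, with obstacles allowed. The lower bounds need only convex boards and, for $m\ge3$, only the four-piece game.

For convex boards we then show that a nondecreasing function $f\ge1$ is the order of a toll if and only if $f(d)/\sqrt d$ is nonincreasing up to a constant factor. The four-piece game in $\mathbf Z^3$ realizes every such $f$. Finally, we build nonconvex polyhedral boards on which that game has a transcendental toll exponent, and others showing that no algorithm can recognize a bounded toll.

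Benjamin (1990) announced a sequel, based on his dissertation (Benjamin 1989), on adapting turnpike trajectories to borders. We have not been able to consult either, and they may contain upper bounds for some boards. Burago (1992) proved a bounded error for periodic metrics. Han, Jing, Mitake and Tran (2024) obtained the corresponding rate for periodically repeated obstacles, which, unlike ours, preserve translation invariance. Han and Jang (2023) obtained a square root rate in slowly varying media by cutting paths into short pieces, as we do in Theorem 2. A configuration graph confined to an orthant is a vector addition system with states, and the trough is a relative of the familiar two-counter system with quadratic running time (see Zuleger 2020). The serpents are due to Auslander, Benjamin and Wilkerson (1993). They serve here as the disjoint cheap lines do in the example of Hedlund (1932).

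## 1. BOARDS AND TOLLS

### 1.1. Assumptions

**Rules for Movement.** As in Theorem 2 of Benjamin (1990), the rules are given by a finite directed graph whose nodes are configurations. Each arc has an integer cost and a *progress* in $\mathbf Z^m$, which is added to the position of the pieces. Every closed walk has nonnegative cost, and positive cost if its progress is nonzero. Any two nodes are joined by a walk with any prescribed progress (*brute force ability*).

**Board.** The board $B\subset\mathbf R^m$ is compact and connected, and contains $0$ and a nonzero integer vector $b$. Each boundary point has a neighborhood, or *chart*, in which $B$ is, after a rotation, the region on and above the graph of a Lipschitz function. The board is of class $C^1$, $C^{1,\alpha}$ or $C^\infty$ if $B=\{\rho\ge0\}$ for a function $\rho$ of that class whose gradient does not vanish on $\{\rho=0\}$.

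**Clearance.** A trajectory is *legal* if all its positions are within distance $R$ of $dB$. Here $R$ is any fixed number above a threshold that depends only on the rules.

Some clearance is needed simply to let the pieces maneuver at a corner. We shall use the standard fact that a compact set that is star-shaped with respect to a ball, in particular a convex body, has the required charts.

Let the simple cycles of the graph have progress vectors $a_j$ and costs $c_j$, and put
$$\mu(z)=\min\Big\{\sum_j\theta_jc_j:\ \sum_j\theta_ja_j=z,\ \theta\ge0\Big\}.\tag{1}$$
This function is convex, piecewise linear, positively homogeneous and comparable to $|z|$. The *$\mu$-length* of a path $\gamma$ is $\int\mu(\gamma')$. Let $\mu_B$ be the least $\mu$-length of a path in $B$ from $0$ to $b$. It is attained, by compactness, and equals $\mu(b)$ if $B$ contains the segment $[0,b]$.

Fix an initial and a final configuration. Let $c^*(d)$ be the least cost of a legal trajectory between them from position $0$ to position $db$. The *toll* is
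$$\tau(d)=1+|c^*(d)-d\mu_B|.$$
A *turnpike family* consists of a legal trajectory for each large $d$, made of boundedly many legs and boundedly many other moves. Each leg repeats a closed walk taken from a fixed finite list.

Implied constants may depend on all the fixed data, but never on $d$.

### 1.2. Trajectories and Polygons

Call a directed segment *efficient* if its vector is a nonnegative multiple of some $a_j$ with $c_j=\mu(a_j)$. Every vertex of the polytope $\{\mu\le1\}$ gives an efficient direction. We use three operations.

**Splitting.** A basic optimal solution of (1) replaces a segment with vector $z$ by at most $m$ efficient segments, taken in any order. They have total $\mu$-length $\mu(z)$ and total Euclidean length $O(|z|)$.

**Tracing.** Suppose that a polygonal path in $B$ has $k$ efficient segments and $\mu$-length $\ell$. After dilating it by $d$, we can follow each segment by repeating its cycle, with brute force at the corners. The cost is $d\ell+O(k)$. An arbitrary segment of length $\ell$ can be followed by unit brute force maneuvers at cost $O(1+d\ell)$. Both trajectories stay within a distance of the dilated path that depends only on the rules. This distance is the threshold for $R$.

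**Erasing.** Read a walk from its beginning, and erase each simple cycle as soon as it closes. What remains at any moment is a simple path. Hence the progress and cost so far are within $O(1)$ of those of the cycles erased so far.

**Claim 1.** *There are a smooth, compactly supported vector field $V$ and a constant $\kappa>0$ with the following property for all small $t>0$. If $\operatorname{dist}(z,B)\le\kappa t$, then $B$ contains the ball of radius $\kappa t$ about $z+tV(z)$. Furthermore, $c^*(d)\ge d\mu_B-O(1)$.*

**Proof.** Cover $\partial B$ by finitely many charts, with upward unit vectors $v_i$. Take smooth functions $\chi_i\ge0$, compactly supported in these charts, with sum $1$ near $\partial B$. Put $V=\sum\chi_iv_i$.

The region above a Lipschitz graph is preserved by adding any vector from a fixed cone about the vertical. Thus, near $\partial B$ in chart $i$, a small displacement $sv_i$ increases the signed distance to $\partial B$ (positive inside) by at least $2\kappa s$, for some $\kappa>0$. Making the displacements $t\chi_i(z)v_i$ in succession gains at least $2\kappa t$. This proves the first assertion near $\partial B$, and elsewhere it is immediate.

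Now erase the cycles of a legal trajectory. Their progress vectors, divided by $d$ and placed end to end, form a path within $O(1/d)$ of $B$. Extend it by $O(1/d)$ to end at $b$. Since $\mu(a_j)\le c_j$, for an optimal trajectory its $\mu$-length is at most $c^*(d)/d+O(1/d)$. Apply $z\mapsto z+tV(z)$ with $t=O(1/d)$. This puts the path in $B$ and multiplies its $\mu$-length by at most $1+O(t)$. Its ends are joined to $0$ and $b$ by segments in $B$ of length $O(t)$. The inequality follows. ∎

## 2. TWO-DIMENSIONAL TOLL THEORY

**Theorem 1 (Planar Toll Theorem).** *If $m=2$, then $\tau(d)=O(\log d)$, and this order is attained by some rule on a triangular board. If the board is of class $C^1$, then some turnpike family has cost $d\mu_B+O(1)$, so the toll is bounded.*

**Proof.** We rebuild a shortest path without increasing its $\mu$-length. Cut it into finitely many arcs. We take them so short that, for each arc, either its chord lies in the interior of $B$, or the arc and the construction below fit in one chart. A segment in the interior can be cut into finitely many short parts, which can then be split without leaving $B$.

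Consider an arc from $P$ to $Q$ in a chart, with upward vector $v$. If $P$ and $Q$ have the same abscissa, replace it by a vertical segment. Otherwise, reflect if necessary so that $P$ is to the left of $Q$.

The right half-plane is divided into maximal sectors on which $\mu$ is linear. Let the dividing rays have slopes $k_1>\dots>k_r$. These are efficient directions, and $r\ge1$ because $\mu(v)$ and $\mu(-v)$ are both positive. Let $\lambda_0,\dots,\lambda_r$ be the linear forms that agree with $\mu$ on the sectors, from top to bottom. Convexity gives $\lambda_i\le\mu$ and $\lambda_{i-1}(v)\ge\lambda_i(v)$.

Let $S$ consist of $P$, $Q$ and the part of the border between their abscissae. Let $L_i$ be the lowest line of slope $k_i$ with $S$ on or below it, and choose $P_i\in L_i\cap S$. Put $P_0=P$ and $P_{r+1}=Q$. Our new path rises vertically from $P$ to $L_1$, follows $L_1,\dots,L_r$ in turn, and descends vertically to $Q$. The lines $L_i$ and $L_{i+1}$ cross between the abscissae of $P_i$ and $P_{i+1}$. Hence the path visits the $P_i$ in order, lies in $B$ within $O(|P-Q|)$ of $P$, and has $\mu$-length $\sum_i\lambda_i(P_{i+1}-P_i)$.

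The original arc visits, in order, points $Q_i=P_i+s_iv$ with $s_i\ge0$, where we take $s_i=0$ if $P_i$ is $P$ or $Q$. Its $\mu$-length is at least
$$\sum_{i=0}^r\lambda_i(Q_{i+1}-Q_i)=\sum_{i=0}^r\lambda_i(P_{i+1}-P_i)+\sum_{i=1}^rs_i(\lambda_{i-1}-\lambda_i)(v).$$
The last sum is nonnegative, so the new path is no longer than the old.

Only the vertical segments remain. The point at height $s$ above the foot of such a segment is at distance $\Omega(s)$ from the complement of $B$. Cut the segment at heights in a geometric progression with ratio close to $1$, down to a height of order $1/d$. The $O(\log d)$ upper parts can be split within $B$, and the lowest part is crossed by brute force at cost $O(1)$. Tracing and Claim 1 give the first bound.

Suppose that $B$ is of class $C^1$, and that the foot lies on the border. Split the vertical direction into at most two efficient vectors. We can order them so that, seen from the foot, the corner and the other endpoint both lie strictly on the inner side of the tangent line. A small enough copy of this path lies in $B$, and the rest of the segment is interior. Thus finitely many efficient segments suffice.

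For the lower bound, take a vehicle with four headings that pays $1$ to step forward and $1$ to change heading. Let $B$ have vertices $(0,0),(2,1),(1,2)$, and let $b=(1,1)$, so that $\mu_B=2$. At a legal position, each coordinate is at most twice the other plus $O(1)$. A straight run therefore multiplies $1+|z|$ by at most a constant. The vehicle needs $\Omega(\log d)$ turns in addition to at least $2d$ steps. ∎

## 3. HIGHER-DIMENSIONAL TOLL THEORY

### 3.1. The Upper Bound

**Theorem 2.** *On every board, $\tau(d)=O(d^{1/2})$. On a board of class $C^{1,\alpha}$, with $0<\alpha\le1$, we have $\tau(d)=O(d^{1/(2+\alpha)})$.*

**Proof.** For a general board, put $\alpha=0$. Let $k=\lceil d^{1/(2+\alpha)}\rceil$ and $t=Kk^{-1-\alpha}$, where $K$ is a large constant. Apply $z\mapsto z+tV(z)$ to a shortest path. The image has $\mu$-length at most $\mu_B+O(t)$ and keeps a distance $\kappa t$ from the border. Cut it into $k$ arcs of length $O(1/k)$, and split their chords. If $\alpha=0$, the resulting polygon lies in $B$ once $K$ is large.

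If $\alpha>0$, the order of the segments matters. For a chord from $z$ to $z'$, let $\ell$ be the affine approximation to $\rho$ at $z$, and take first the segments on which $\ell$ increases. Then $\ell\ge\min(\ell(z),\ell(z'))$ along this part of the polygon, and $|\rho-\ell|=O(k^{-1-\alpha})$ there. Since $\rho(z),\rho(z')=\Omega(t)$, we again stay in $B$ once $K$ is large.

Trace the polygon, and use brute force on the two segments of length $O(t)$ joining it to $0$ and $b$. The cost is at most $d\mu_B+O(dt+k)$. Claim 1 completes the proof. ∎

### 3.2. The Four-Piece Game

Write $m=n+1\ge3$, with unit vectors $e_0,\dots,e_n$. To make the graph finite, we require the four pieces to fit in a cube of any fixed side $D\ge3$. Shifts alone supply brute force ability.

We describe a point $z$ by its *floor coordinates* $x=(z_1,\dots,z_n)$ and its *height* $h=z_1+\dots+z_n-z_0$. The destination $b$ has $x=\mathbf 1=(1,\dots,1)$ and $h=0$. All boards used for this game will contain $[0,b]$. The *floor* of $B$ is $B\cap\{h=0\}$. A *staircase* is a path of finitely many segments, called steps, each of which increases one floor coordinate at constant height.

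The *level* of a point is $z_0+\dots+z_n$. A move raises the highest occupied level by at most $1$, since a jump ends next to a stationary piece. It also raises the lowest occupied level by at most $1$, since a jump begins next to one. Following Miller and Benjamin (2021), call a move that raises both an *ascent*.

It follows that $\mu(z)$ is at least the level of $z$. On the other hand, for $i\ne j$, two ascents translate the serpent $\{0,e_i,e_i+e_j,2e_i+e_j\}$ by $e_i+e_j$. The steps of a staircase have directions $e_0+e_j$, so they are efficient, and $\mu_B=2n$. If $B$ contains a $k$-step staircase from $x=0$ to $x=\mathbf 1$ at height $\varepsilon$, together with the segments joining its ends to $0$ and $b$, then tracing gives
$$\tau(d)=O(k+\varepsilon d).\tag{2}$$
The next claim is a converse. The rigidity of serpents in its proof goes back to Auslander, Benjamin and Wilkerson (1993).

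**Claim 2.** *Let $N=\tau(d)$. There is a staircase at height $0$ with $O(N)$ steps that starts at $0$, ends within $O(N/d)$ of $b$, and stays within $O(N/d)$ of $B$.*

**Proof.** Consider consecutive ascents with landing points $w_1,w_2,\dots$. An ascent takes the unique lowest piece to the level just above the highest. The last hop of ascent $k+1$ must therefore be over $w_k$, so $u_k=w_{k+1}-w_k$ is one of the $e_i$.

Just before ascent $k+4$, the pieces occupy $w_k,\dots,w_{k+3}$, on consecutive levels. By parity, the mover can hop only over $w_{k+1}$ and $w_{k+3}$. It first reaches $w_k+2u_k$, which must be vacant, so $u_{k+1}\ne u_k$. Apart from retracing hops, it then goes to $w_{k+4}=w_k+2u_k+2u_{k+3}$. Therefore
$$u_{k+1}+u_{k+2}=u_k+u_{k+3},$$
which forces $u_{k+2}=u_k$ and $u_{k+3}=u_{k+1}$. Thus every string of ascents follows, to within $O(1)$, a segment in some direction $e_i+e_j$ with $i\ne j$.

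Along an optimal trajectory, the average of the highest and lowest levels gains $2nd+O(1)$. It gains $1$ on an ascent and at most $1/2$ on any other move. Hence there are $O(N)$ other moves and $O(N)$ maximal strings of ascents.

Place the segments of these strings end to end. The resulting polygon stays within $O(N)$ of the trajectory and ends within $O(N)$ of $db$. Segments with $i,j\ge1$ gain height at a positive rate, and no segment loses height. Since $db$ has height $0$, the former have total length $O(N)$. Delete them and divide by $d$. ∎

**Remark.** The restriction to a cube is not needed for the lower bounds. Without it, a move still displaces a piece by $O(1)$, because every point visited in a jump is adjacent to one of three stationary pieces. The same proof then applies to the path of any one piece.

**Claim 3.** *The toll is bounded if and only if the floor contains a staircase from $0$ to $b$. If it contains none, then every turnpike family exceeds the optimal cost by $\Omega(d)$.*

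**Proof.** Such a staircase gives a bounded toll by (2). Conversely, if the toll is bounded, a subsequence of the staircases in Claim 2 converges to one in the floor.

Suppose that a turnpike family costs $2nd+o(d)$ along some sequence of $d$. Then any pattern that contains a move other than an ascent is repeated $o(d)$ times. Apart from $o(d)$ moves, the trajectory thus consists of boundedly many strings of ascents. After division by $d$, a subsequence converges to a polygon in $B$ from $0$ to $b$, with directions $e_i+e_j$. Its height never decreases, so it is a staircase in the floor. Since $c^*(d)=2nd+O(\sqrt d)$, the second assertion follows. ∎

### 3.3. The Lower Bound

Let $\phi$ be nonnegative, nondecreasing and concave on $[0,\infty)$, and suppose that
$$B\subset\{h\ge0,\ |x_1-x_2|\le\phi(h)\}.$$
Since $\phi(Kh)\le K\phi(h)$ for $K\ge1$, the staircase of Claim 2 satisfies $|x_1-x_2|=O(\phi(N/d)+N/d)$. The same bound then holds for the length of each step in the $x_1$ direction. These steps have total length $1-O(N/d)$. Consequently,
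$$N\phi(N/d)+N^2/d=\Omega(1),\qquad N=\tau(d).\tag{3}$$

**Theorem 3 (Sharpness).** *For every $m\ge3$, the four-piece game has toll $\Theta(d^{1/2})$ on a convex rational polytope. For each $0<\alpha\le1$, it has toll $\Theta(d^{1/(2+\alpha)})$ on a convex board of class $C^{1,\alpha}$, which is of class $C^\infty$ when $\alpha=1$. On all these boards, every turnpike family exceeds the optimal cost by $\Omega(d)$.*

**Proof.** For the polytope, take $x\in[0,1]^n$ and $|x_1-x_2|\le h\le1$, and put $\alpha=0$. For $\alpha>0$, let $g\ge0$ be a smooth convex function that vanishes exactly on $[0,1]$, and take
$$\rho=h-h^2-|x_1-x_2|^{1+\alpha}-\sum_ig(x_i).$$
This function is concave and positive somewhere, so its gradient does not vanish on its zero set. The set $\{\rho\ge0\}$ is compact, contains $[0,b]$, and has the stated class.

In each case, (3) applies with $\phi(h)=h^{1/(1+\alpha)}$ and gives $N=\Omega(d^{1/(2+\alpha)})$. Theorem 2 and Claim 3 give the rest. ∎

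## 4. TOLLS ON CONVEX BOARDS

We return to arbitrary rules. On a convex board, a cheap trajectory for one distance yields fairly cheap trajectories for all greater distances.

**Theorem 4 (Square Root Law).** *For every rule and every convex board, there is a constant $A$ such that*
$$\tau(d')\le A\sqrt{d'/d}\;\tau(d)\qquad\text{whenever }d'\ge d\ge1.$$

**Proof.** Here $\mu_B=\mu(b)$. A solvable linear program has primal and dual optimal solutions in which a variable is positive exactly when its dual constraint is tight (Goldman and Tucker 1956). Applied to (1), this gives a linear form $\lambda$ with $\lambda(b)=\mu(b)$ and a set $J$ of cycles such that
$$\lambda(a_j)=c_j\ \ (j\in J),\qquad\lambda(a_j)<c_j\ \ (j\notin J),\qquad b=\sum_{j\in J}\theta_ja_j\ \text{ with all }\theta_j>0.$$

Let $W$ be an optimal trajectory for $d$, let $N=\tau(d)$, and erase the cycles of $W$. The sum of $c_j-\lambda(a_j)$ over the erased cycles is $O(N)$, so only $O(N)$ of them lie outside $J$. Let $n_j(t)$ be the number of copies of cycle $j$ erased by time $t$, and put $v(t)=\sum_{j\in J}n_j(t)a_j$. At time $t$, the position is $v(t)+O(N)$ and the cost is $\lambda(v(t))+O(N)$.

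Let $v$ be the final value of $v(t)$. The vector $db-v$ has size $O(N)$ and lies in the span of the $a_j$, $j\in J$. It is therefore a combination of them with coefficients $O(N)$. Adding a multiple of $b$ makes these coefficients nonnegative. So there is a real $d_1$ with $d\le d_1\le d+O(N)$ and
$$d_1b-v=\sum_{j\in J}y_ja_j,\qquad0\le y_j=O(N).$$

We first *stretch* $W$ by a real factor $\sigma\ge1$. Whenever a cycle $j\in J$ closes, the walk is at a node of that cycle. Insert extra traversals there to bring its total count to $\lfloor\sigma n_j(t)\rfloor$. At the end, traverse each $j\in J$ a further $\lfloor\sigma y_j\rfloor$ times, with brute force connections. The position is now $\sigma d_1b+O(N)$. A brute force correction of cost $O(N)$ restores the initial configuration at any chosen lattice point within $O(1)$ of $\sigma d_1b$.

Call the result a *block*. It costs $\sigma d_1\mu(b)+O(N)$. Each of its positions is within $O(\sigma N)$ of $\sigma$ times a position of $W$, and hence within $O(\sigma N)$ of $\sigma d_1B$. These constants do not depend on $\sigma$.

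Next we *repeat* the block. Given a real $d_2\ge d_1$, put $k=\lfloor\sqrt{d_2/d_1}\rfloor$ and $\sigma=d_2/(kd_1)$. Join $k$ blocks, ending the $i$th at a lattice point nearest $i\sigma d_1b$. By convexity, $i\sigma d_1b+\sigma d_1B\subset d_2B$ for $0\le i<k$. Both $k$ and $\sigma$ are at most $2\sqrt{d_2/d}$. We therefore have a trajectory that ends within $O(1)$ of $d_2b$, costs $d_2\mu(b)+O(N\sqrt{d_2/d})$, and stays within $O(N\sqrt{d_2/d})$ of $d_2B$.

Finally, fix an interior point $w$ of $B$. Put $M=KN\sqrt{d'/d}$ and $d_2=d'-M$, where $K$ is a large constant.

If $d_2<d_1$, then $d'-d=O(M)$. It suffices to follow $W$ and continue to $d'b$ by brute force.

Otherwise, translate the trajectory just constructed by a lattice point nearest $Mw$. The set $MB$ contains a ball of radius $\Omega(M)$ about $Mw$. So for large $K$, the translate lies in $d_2B+MB=d'B$. Joining its ends to $0$ and $d'b$ by brute force costs $O(M)$.

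In both cases $\tau(d')=O(M)$. ∎

Among nondecreasing functions, this is the only restriction.

**Theorem 5 (Convex Toll Theorem).** *Let $f\ge1$ be nondecreasing on the positive integers. The following are equivalent.*

1. *Some rule, in some dimension, has toll $\Theta(f)$ on a convex board.*
2. *For some $A\ge1$, we have $f(d')\le A\sqrt{d'/d}\,f(d)$ whenever $d'\ge d$.*
3. *The four-piece game in $\mathbf Z^3$ has toll $\Theta(f)$ on a convex board.*

**Proof.** Clearly 3 implies 1, and 1 implies 2 by Theorem 4. Assume 2, and define
$$\phi(h)=\inf_{k\ge1}\Big(\frac1{f(k)}+\frac{hk}{f(k)^2}\Big).$$
This function is concave, nondecreasing and upper semicontinuous, and $\phi(h)\ge h/(Af(1))^2$. We claim that
$$\frac1{A^2f(d)}\le\phi\Big(\frac{f(d)}d\Big)\le\frac2{f(d)}.\tag{4}$$
For the upper bound, take $k=d$. For the lower bound, use the first summand when $k\le d$ and the second when $k\ge d$.

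Let $B$ be the convex body given by $x\in[0,1]^2$, $0\le h\le1$ and $|x_1-x_2|\le\phi(h)$. For large $d$, (4) shows that $B$ contains, at height $f(d)/d$, the staircase with alternating steps of length $1/\lceil A^2f(d)\rceil$. By (2), $\tau=O(f)$.

Conversely, suppose that $N=\tau(d)\le f(d)$. Then (3) and (4) give $2N/f(d)+N^2/d=\Omega(1)$. Since $f(d)=O(\sqrt d)$, it follows that $N=\Omega(f(d))$. ∎

Thus every exponent in $[0,1/2]$ occurs, and unbounded tolls can grow arbitrarily slowly.

## 5. TOLLS ON POLYHEDRAL BOARDS

The boards of Theorem 5 may need infinitely much information to describe. We now consider *rational polyhedral* boards, by which we mean finite unions of rational polytopes. The rule is always the four-piece game.

### 5.1. Floors That Iterate a Map

It is convenient to replace $x$ by $\mathbf 1-x$, so that staircases *descend* from $\mathbf 1$ to $0$. Distances in this section are measured in the maximum norm.

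Let $\Sigma\subset[0,1]^n$ be a finite union of rational polytopes that contains the diagonal, and put
$$B(\Sigma)=\{x\in[0,1]^n,\ \operatorname{dist}(x,\Sigma)\le h\le2\}.$$
This is a finite union of rational polytopes, computable from $\Sigma$, each containing $[0,1]^n\times[1,2]$. It is therefore star-shaped with respect to a ball, and so is a board. Its floor is $\Sigma$. A $k$-step staircase from $\mathbf 1$ to $0$ within $\varepsilon$ of $\Sigma$ gives (2). The staircase of Claim 2 lies within $O(N/d)$ of $\Sigma$.

Let $F$ be a map defined on a finite union of rational polyhedral cones in $\mathbf R^r$. Suppose that $F$ is rational and linear on each cone, and that $F(y)\le y$ coordinatewise. Let $\Gamma_y$ be the staircase in $\mathbf R^{4r}$ that goes from $(y,y,y,y)$ to $(Fy,Fy,Fy,Fy)$ by lowering the coordinates one at a time, in order. The union $\Gamma$ of all the $\Gamma_y$ is a finite union of rational polyhedral cones, one for each cone of $F$ and each coordinate. The four copies keep a staircase in $\Gamma$ from changing orbits.

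**Claim 4.** *Let $\varepsilon\ge0$. Suppose that two points differ in at most one coordinate and lie within $\varepsilon$ of $\Gamma_y$ and $\Gamma_{y'}$, respectively. Then one of $y,Fy$ is within $2\varepsilon$ of one of $y',Fy'$.*

**Proof.** At a point of $\Gamma_y$, all but at most one of the four blocks of coordinates equal $y$ or $Fy$. Discard the exceptional block of each of the two nearby points, and the block in which the given points differ. At least one block remains. ∎

### 5.2. Bounded Tolls Cannot Be Recognized

**Theorem 6.** *For the four-piece game in $\mathbf Z^{14}$, it is undecidable whether the toll on a given rational polyhedral board is bounded.*

**Proof.** A two-counter machine has instructions that increment a counter, instructions that test a counter for zero and otherwise decrement it, and a halting instruction. Whether it halts from empty counters is undecidable (Minsky 1967). We may assume that its first instruction is not the halting one.

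We use a standard simulation by a piecewise affine map (compare Koiran, Cosnard and Garzon 1994, and Asarin, Maler and Pnueli 1995). Encode instruction $q$ with counter values $i,j$ by the point $(2q+2^{-i},2^{-j})$. These points lie in the disjoint closed rectangles $(2q+I)\times I'$, where $I$ and $I'$ are each $[0,\frac12]$ or $\{1\}$. On each nonhalting rectangle, a step of the machine is a rational affine map $g$. Change coordinates affinely so that all the rectangles and their images lie in $[1,2]^2$.

For $u\ge0$ and $\zeta$ in a nonhalting rectangle, define
$$F\big(u(1,\zeta)\big)=\tfrac u2\,(1,g(\zeta)).$$
Then $0\le Fy\le y$, and $Fy=0$ only if $y=0$. Let $H$ be the union of the cones over the halting rectangles. Let $y^0=(1,\zeta^0)$, where $\zeta^0$ encodes the initial state. Call $y$ *halting* if $y\ne0$ and its forward orbit meets $H$. On the domain of $F$, the vector $y$ is halting if and only if $Fy$ is.

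In $\mathbf R^{13}$, take the union of
$$\Gamma\times\{1\},\qquad\{(y,y,y,y):y\in H\}\times[0,1],\qquad\mathbf R^{12}\times\{0\},$$
and the segment from $S=(y^0,y^0,y^0,y^0,1)$ to $0$. Intersect it with the box that has opposite corners $S$ and $0$. Rescaling the axes to make this box the unit cube gives $\Sigma$. By Claim 3, it suffices to show that our set contains a staircase from $S$ to $0$ exactly when the machine halts.

If it halts, follow the staircases $\Gamma_y$ along the orbit of $y^0$. Then lower the last coordinate to $0$, and finally lower the others.

Conversely, take a staircase from $S$ to $0$. Each step meets the diagonal segment in at most one point. The staircase therefore lies in the union of the other three sets, which is closed. Its last coordinate must begin to fall at a point $(y^*,y^*,y^*,y^*,1)$ with $y^*\in H$. Each earlier step meets the second set in at most one point, and so lies in $\Gamma\times\{1\}$.

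Label each corner of this initial part with a vector $y$ such that the corner lies in $\Gamma_y\times\{1\}$, beginning with $y^0$. By Claim 4 with $\varepsilon=0$, all the labels are nonzero, and either all are halting or none is. The last label $y$ satisfies $y^*\in\{y,Fy\}$, so it is halting. Hence so is $y^0$. ∎

By Claim 3, it is equally undecidable whether some turnpike family is optimal to within a constant.

### 5.3. Transcendental Exponents

**Theorem 7.** *For every rational $\beta>2$, there is a rational polyhedral board on which the four-piece game in $\mathbf Z^{11}$ has toll $\Theta(d^\gamma)$, where*
$$\gamma=\frac{\log(\beta/2)}{\log(\beta^2/2)}.$$

These exponents are dense in $(0,1/2)$. For $\beta=3$ we obtain $\gamma=0.269\ldots$, which is transcendental by the Gelfond–Schneider theorem.

**Proof.** Let $F(X,Y)=(X/2,Y/\beta)$ on the nonnegative quadrant. Let $\Sigma$ consist of the points $(X_1,Y_1,\dots,X_4,Y_4,s,s')$ of $[0,1]^{10}$ whose first eight coordinates lie in $\Gamma$ and which satisfy
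$$s\ge X_1,\qquad|s-s'|\le Y_4.$$
This set contains the diagonal.

For the upper bound, perform rounds $j=0,\dots,k-1$. In round $j$, follow $\Gamma_y$ with $y=(2^{-j},\beta^{-j})$. Then lower $s$ and $s'$ alternately to $2^{-j-1}$, by steps of length at most $\beta^{-j-1}$. The rounds take $O((\beta/2)^k)$ steps in all. The segment from the point now reached to $0$ lies in $\Sigma$, and another $O((\beta/2)^k)$ steps follow it to within $\beta^{-k}$. By (2),
$$\tau(d)=O\big((\beta/2)^k+d\beta^{-k}\big).$$
Choosing $k$ with $(\beta^2/2)^k=\Theta(d)$ gives $\tau(d)=O(d^\gamma)$.

For the lower bound, let $N=\tau(d)$ and take the staircase of Claim 2. It stays within $\varepsilon$ of $\Sigma$ and ends within $\varepsilon$ of $0$, where $\varepsilon$ is a constant times $N/d$. Put $\delta=KN\varepsilon$, with $K$ a large constant. If $\delta>1/4$, then $N=\Omega(\sqrt d)$ and we are done. Otherwise, let $k\ge0$ be the largest integer with $2^{-k}\ge4\delta$.

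Match each point of the staircase with a point of $\Sigma$ within $\varepsilon$, and label it with a corresponding $y=(X,Y)$. The first label is $(1,1)$. On the initial part where $X_1\ge\delta$, we have $X\ge\delta/2$. By Claim 4, $\log_2X$ changes there by $O(\varepsilon/\delta)$ modulo $1$ along each step. There are $O(N)$ steps, so the total change modulo $1$ is $O(1/K)$. For large $K$, then, $X$ stays within one percent of a power of $2$ on this part.

For $0\le j\le k$, choose points $P_j$ and $Q_j$ of the staircase at which $X_1$ and $X_2$, respectively, equal $\frac34 2^{-j}$. Both lie in the initial part, since $X_1\ge X_2/2-2\varepsilon$. The value $\frac342^{-j}$ is not within $\varepsilon$ of $X$ or of $X/2$. So the point matched with $P_j$ is on the first step of its $\Gamma_y$, and the point matched with $Q_j$ is on the third. Hence
$$Y_4(P_j)\le Y_1(P_j)+2\varepsilon,\qquad Y_1(Q_j)\le Y_4(Q_j)/\beta+2\varepsilon.$$
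Also, $X_1(Q_j)$ is within two percent of $2^{-j-1}$, so for $j<k$ the point $Q_j$ comes between $P_j$ and $P_{j+1}$. Since no coordinate ever increases,
$$Y_4(P_{j+1})\le Y_4(P_j)/\beta+4\varepsilon,\qquad\text{and so}\qquad Y_4(P_k)\le\beta^{-k}+8\varepsilon.$$

After $P_k$, the constraint on $s-s'$ limits every step in $s$ to length $O(\beta^{-k}+\varepsilon)$. Yet $s$ must still fall from at least $3\delta-2\varepsilon$ to at most $\varepsilon$. Thus $\delta\le CN(\beta^{-k}+\varepsilon)$, where $C$ does not depend on $K$. Taking $K\ge2C$ gives $\delta\le2CN\beta^{-k}$.

Since $2^{-k}<8\delta$, we obtain $N=\Omega((\beta/2)^k)$. Finally, $2^k=\Theta(d/N^2)$, and substitution gives $N=\Omega(d^\gamma)$. ∎

## 6. RESEARCH DIRECTIONS

- We have not tried to minimize the dimensions in Section 5. Is boundedness of the toll decidable for rational polyhedral boards in $\mathbf Z^3$?
- Theorem 4 applies to every toll on a convex board, but Theorem 5 characterizes only the nondecreasing orders of growth. Which oscillating orders occur?
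- The $C^\infty$ board of Theorem 3 has a segment in its border, which a compact real-analytic border cannot have. What is the worst toll on real-analytic boards?
- Benjamin's Theorem 3 assumes brute force ability only in forward directions. Our upper bounds use corrections in all directions. Which of them survive under the weaker assumption?

## REFERENCES

Asarin, E., O. Maler and A. Pnueli. 1995. Reachability Analysis of Dynamical Systems Having Piecewise-Constant Derivatives. *Theoret. Comput. Sci.* **138**, 35–65.

Auslander, J., A. T. Benjamin and D. S. Wilkerson. 1993. Optimal Leapfrogging. *Math. Mag.* **66**, 14–19.

Benjamin, A. T. 1989. Turnpike Structures for Optimal Maneuvers. Ph.D. Dissertation, The Johns Hopkins University, Baltimore.

Benjamin, A. T. 1990. Graphs, Maneuvers and Turnpikes. *Opns. Res.* **38**, 202–216.

Burago, D. 1992. Periodic Metrics. *Adv. Soviet Math.* **9**, 205–210.

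Goldman, A. J., and A. W. Tucker. 1956. Theory of Linear Programming. In *Linear Inequalities and Related Systems*, H. W. Kuhn and A. W. Tucker (eds.). Princeton University Press, 53–97.

Han, Y., and J. Jang. 2023. Rate of Convergence in Periodic Homogenization for Convex Hamilton–Jacobi Equations With Multiscales. *Nonlinearity* **36**, 5279–5297.

Han, Y., W. Jing, H. Mitake and H. V. Tran. 2024. Quantitative Homogenization of State-Constraint Hamilton–Jacobi Equations on Perforated Domains and Applications. arXiv:2405.01408.

Hedlund, G. A. 1932. Geodesics on a Two-Dimensional Riemannian Manifold With Periodic Coefficients. *Ann. of Math.* **33**, 719–739.

Koiran, P., M. Cosnard and M. Garzon. 1994. Computability With Low-Dimensional Dynamical Systems. *Theoret. Comput. Sci.* **132**, 113–128.

Miller, S. K., and A. T. Benjamin. 2021. A Proof of the Optimal Leapfrogging Conjecture. arXiv:2110.08319.

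Minsky, M. L. 1967. *Computation: Finite and Infinite Machines.* Prentice-Hall, Englewood Cliffs, N.J.

Zuleger, F. 2020. The Polynomial Complexity of Vector Addition Systems With States. In *Proceedings of FoSSaCS 2020.* arXiv:1907.01076.
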